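# Federated Aggregation without Acknowledgments: The Exact Airtime–Accuracy Tradeoff for Gaussian Updates in Large Hub Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning over the user datagram protocol (UDP), devices broadcast their updates without acknowledgments and receivers use whatever arrives. We determine what such partial receptions are worth when arbitrary coding is allowed. We consider $K$ devices with independent Gaussian updates and $M$ hubs that cooperate over a rate-limited backbone. Each packet reaches each hub independently with probability $p$. The least airtime per coordinate for estimating the sum with relative mean-square error $D$ is
$$\frac12\ln\frac1D+\frac{1-p}{2p}\ln\Big(1+\frac{1-D}{MD}\Big).$$
This holds as $K\to\infty$, provided that the backbone rate times the code block length is $o(\sqrt K/\ln^{3/2}K)$. The converse covers nonlinear codes, interaction among hubs, and feedback to the devices. In the same regime, we find the optimal airtime within a factor of four for every reliability matrix whose rows share a maximum and a sum. For unrestricted block length, we prove that the error at airtime $R$ is at least $e^{-2pR}$ up to a polynomial factor, once $K$ exceeds a threshold that does not depend on the model dimension. This is the exponent of a single link.

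## I. Introduction

Training a model across edge devices requires the sum of their local updates to be computed again and again over links that lose packets. The transmission control protocol (TCP) hides these losses through acknowledgments (ACKs) and retransmission, but it confines each device to a few good links. Ye, Liang, and Li [1] proposed to give up reliability instead. In their Soft-DSGD algorithm, devices broadcast over UDP, and every link contributes the packets it happens to deliver. They showed that training still converges and reported gains from the additional weak links.

This leaves a basic question open. Several receivers that each hear a fraction of a broadcast may together hear almost all of it. Can some code turn them into one good receiver for the purpose of aggregation? The obstacle is that a sum must count each contribution once, while no receiver knows what the others have heard.

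Existing results do not settle this question. Recent algorithms tolerate packet loss and time-varying directed links [2], and limits on training and on All-Reduce have been studied for reliable links of limited bandwidth [3], [4]. For delivering a message over a wireless erasure network, the cut-set bound is attained by coding when the destination knows the erasure locations [5], and without coding when ACKs are available [6]. For sums, Khisti, Hern, and Narayanan [7] showed that the cut-set bound can fail, and feedback can help, on a two-user channel that adds its inputs. The closest architecture is hierarchical coded gradient aggregation [8], [9]. It concerns exact recovery under a bounded number of failed links and does not charge for describing which links failed. With many devices and many packets, that description is the bottleneck.

In this paper, we answer the question for Gaussian updates in networks where many devices reach a few hubs and do not hear one another. We obtain three results.

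1. For equally reliable links, we find the optimal airtime in closed form when the number of devices is large relative to the block length and the backbone rate (Theorem 1). If $p=1/M$ and $M$ is large, it is about $1/(2D)$ for small $D\gg1/M$. With ACKs, $O(\ln(1/D))$ suffices.
2. In the same regime, if all devices have the same best reliability and the same total reliability, these two numbers determine the optimal airtime within a factor of four (Theorem 2).
3. For every block length and dimension, and a number of devices above a dimension-free threshold, the error is at least that of the best single link, up to a polynomial factor (Theorem 3).

Our code is the multiple-description code of Pradhan, Puri, and Ramchandran [10], followed by summation. The single-device part of the converse uses Ozarow's auxiliary variable [11] in the manner of [12], [13]. The main new step is Lemma 3, which implies that hubs with little communication cannot improve on adding up separate local estimates. It starts from the rectangle and direct-sum arguments of information complexity [14]. It is related in spirit to lower bounds for Gap-Hamming distance and correlation estimation [15], [16], but it must hold for input distributions that the protocol itself designs and adapts.

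Section II describes the setting and Section III presents the code. Section IV states the limits, Section V evaluates them, and Section VI concludes. The proofs are in the Appendix.

## II. Aggregation over Unreliable Links

### A. Hub Networks

There are $K\ge2$ devices and $M$ hubs. Device $k$ holds $X_k\sim\mathcal N(0,I_d)$, independently across devices. The goal is to estimate $S=\sum_kX_k$.

**Uplink.** In each of $n$ slots, each device broadcasts a packet of $\ell$ nats, that is, a symbol from an alphabet of size $e^\ell$. Hub $r$ receives a packet of device $k$ with probability $p_{k,r}$. Receptions are independent across devices, hubs, and slots, and independent of the data. A hub knows the sender and slot of each packet it receives. The *airtime* is $R=n\ell/d$.

**Backbone.** The hubs write bits on a public board, which all hubs and devices read without error. Writing may be interleaved with the slots. The current board determines whether the next event is a slot or a written bit, and which hub writes. At most $Cd$ nats are written, and $C$ is the *backbone rate*.

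**Protocols.** A packet is any function of the sender's data and the board. A written bit is any function of the writer's receptions and the board. Public and private randomness are allowed. The estimate $\hat S$ is a function of the final board $\Pi$ and the public randomness. Its *distortion* is
$$D=\frac{\mathbb E\|S-\hat S\|^2}{Kd}.$$

A protocol has *block length* $b$ if the coordinates and the slots are divided evenly, in advance, into $d/b$ blocks, and each packet is a function of the board and of the corresponding block of the sender's data. The hubs may process all blocks jointly. Every protocol has block length $d$.

### B. Motivating Applications

*1) Decentralized training with hubs.* Take the network model of [1] with $K+M$ nodes, where $K$ of the nodes have no links among themselves. If the other $M$ nodes also send one packet per slot, all their transmissions fit on a board with $C=MR$. An estimate formed privately by a hub can be posted using $O(\ln(1/\delta))$ nats per coordinate, which increases $\sqrt D$ by $O(\delta)$. Our converses therefore apply to these networks.

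*2) Uplinks with several gateways.* In large sensor deployments, a few gateways overhear many devices and have too little downlink capacity to acknowledge every packet. Our model does not forbid ACKs, but it charges them to the backbone.

### C. Notation

Logarithms are natural, $\mathrm{KL}$ is relative entropy, and $\|V\|_2^2=\mathbb E\|V\|^2$. The projection of $x$ onto the centered ball of radius $a$ is $[x]_a$. For $D\in(0,1]$, we write $\Gamma=(1-D)/D$. Throughout, $0<p<1$, and
$$R_{p,m}(D)=\frac12\ln(1+\Gamma)+\frac{1-p}{2p}\ln\Big(1+\frac\Gamma m\Big).\tag{1}$$
This function is continuous and strictly decreasing in $D$. Its inverse is $D_{p,m}(R)$.

## III. Soft Multiple Descriptions

### A. Two Baselines

Suppose that $p_{k,r}=p$ for all $k,r$. A device can quantize its update and deliver it reliably to one hub. This takes airtime $\frac1{2p}\ln\frac1D$.

If all receptions are announced for free, the device can do better. It quantizes each piece of its update into one packet and repeats that packet until some hub has it. The lowest-numbered such hub counts the piece. The airtime is the cut-set value
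$$R_{\rm ACK}(D)=\frac{1}{2q}\ln\frac1D,\qquad q=1-(1-p)^M.\tag{2}$$
However, the announcements take $KMn$ bits, which grows with the number of devices.

### B. Algorithm

Without announcements, each packet is counted a random number of times. We therefore make all packets interchangeable descriptions of the update. For one coordinate $X$, define
$$U_t=X+\sqrt\alpha\,Z_0+\sqrt{N\beta}\,(Z_t-\bar Z),\qquad t=1,\dots,N,\tag{3}$$
where $Z_0,\dots,Z_N$ are independent standard Gaussians and $\bar Z$ is the mean of $Z_1,\dots,Z_N$. The last term cancels when all descriptions receive equal weight. Let $\lambda=\sum_rp_{k,r}$.

> **Algorithm 1: Soft multiple descriptions (one block)**
>
> 1. Each device generates quantized versions of $U_1,\dots,U_N$ for its $b$ coordinates.
> 2. In slot $t$, it broadcasts a bin index of description $t$.
> 3. A hub that receives at least $J$ packets of a device decodes the corresponding descriptions. Otherwise it ignores that device.
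> 4. Each hub adds all its decoded descriptions and posts the quantized total.
> 5. The estimate is the sum of the posted totals, multiplied by $(1-D)/(N\lambda)$.

The required packet length is given by the following form of the coding theorem of [10].

**Lemma 1.** *Let $(W,U_1,\dots,U_N)$ be finite-valued, with a law invariant under permutations of the $U_t$. Let $1\le J\le N$ and*
$$\rho>\frac{H(U_1,\dots,U_J)}{J}-\frac{H(U_1,\dots,U_N\mid W)}{N}.\tag{4}$$
*There is a randomized code that maps $b$ independent copies of $W$ to $N$ description sequences and $N$ packets of $b\rho+O(1)$ nats, with the following properties as $b\to\infty$. The source and descriptions are within $o(1)$ in total variation of $b$ independent copies of $(W,U_1,\dots,U_N)$. With probability $1-o(1)$, any $J$ packets determine their own descriptions.*

**Optimizing the descriptions.** Let $J/N\to p$. As shown in Appendix D, the airtime and the signal-to-noise ratio of Algorithm 1 approach
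$$R=\frac1{2p}\ln\Big(1+\frac{p(1+\alpha-\beta)}\beta\Big)+\frac12\ln\frac\beta\alpha,\qquad \frac1\Gamma=\alpha+\frac{1-p}{Mp}\,\beta.\tag{5}$$
For a target $\Gamma$, we choose $\alpha,\beta>0$ to satisfy the second equation and
$$\frac\beta\alpha=\frac{1+\Gamma}{1+\Gamma/M}.\tag{6}$$

**Remark 1.** In Algorithm 1, the devices never listen and each hub writes once per block.

## IV. Optimality Analysis

### A. Assumptions

We use the model of Section II with one of two conditions on the reliability matrix.

- **(Homogeneous links.)** $p_{k,r}=p$ for all $k,r$.
- **($(p,m)$-dominated links.)** For each device, the hubs can be partitioned into $m$ possibly empty groups, so that a given packet reaches a given group with probability at most $p$. A packet reaches a group if it reaches some member. The partition may depend on the device.

Homogeneous links are $(p,M)$-dominated.

In the converses, we fix all protocol randomness at a value that does not increase the distortion. For dominated links, we add independent dummy receptions to obtain a set of slots $E_{k,i}$ for each device $k$ and group $i$. This set contains every slot in which the group hears the device, and it contains each slot independently with probability exactly $p$. These sets are mutually independent.

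### B. Additive Estimation

First consider one device and one block in isolation. Let $X\sim\mathcal N(0,I_b)$, and let $c(X)$ be any sequence of packets of total length $Rb$ nats. Let $E_1,\dots,E_m$ be independent sets of slots, each containing each slot independently with probability $p$. Put $Y_i=(E_i,c(X)|_{E_i})$.

For a function $u:\mathbb R^b\to\mathbb R^b$, define
$$g(y)=\mathbb E[u(X)\mid Y_1=y],\qquad\bar g(x)=\mathbb E[g(Y_1)\mid X=x],$$
and the *test function*
$$h(X,E_1,\dots,E_m)=u(X)-\bar g(X)-\sum_{i=1}^m\big(g(Y_i)-\bar g(X)\big).\tag{7}$$

**Lemma 2.** *For every code $c$, there is $\theta\in[0,1]$ such that the test function of $u(X)=X-(1-\theta)\mathbb E[X\mid c(X)]$ satisfies*
$$2\,\mathbb E\langle X,h\rangle-\mathbb E\|h\|^2\ge b\,D_{p,m}(R).$$

**Remark 2.** We have $\mathbb E[h\mid Y_i]=0$ for each $i$. Since $\|v\|^2\ge2\langle v,h\rangle-\|h\|^2$ for every $v$, Lemma 2 bounds the error of every estimator of the form $\sum_iF_i(Y_i)$.

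The next lemma shows that $h$ is also nearly orthogonal to anything the hubs compute together. Fix a block, and let $X_k$ and $E_k=(E_{k,1},\dots,E_{k,m})$ refer to that block. Let $\Omega_k$ collect all real and dummy receptions of device $k$ in the block. Let $W_k$ consist of $\Omega_1,\dots,\Omega_{k-1}$ and all data in the network other than this block of device $k$. Put
$$\varepsilon_k=I(\Omega_k;\Pi\mid X_k,W_k).$$
Each possible board $\pi$ defines a code $c_{k,\pi}$, namely the packets that device $k$ sends in this block when the board evolves as $\pi$.

**Lemma 3.** *For each $\pi$, let $h_\pi$ be the test function (7) for the code $c_{k,\pi}$ and a function $u_\pi$ with $\|u_\pi\|\le A$ everywhere. If $\Psi$ is a function of $(\Pi,W_k)$ with $\|\Psi\|\le L$, then*
$$\big|\mathbb E\langle\Psi,h_\Pi(X_k,E_k)\rangle\big|\le12\,mAL\,\varepsilon_k.$$

**Remark 3.** The bound is linear in $\varepsilon_k$, and this is essential. We apply it with $L$ slightly above $\sqrt K$ and $\varepsilon_k$ of order $1/K$, so a bound of order $L\sqrt{\varepsilon_k}$ would not vanish. The proof compares the real network with a fictitious one in which all groups hear the same packets of device $k$.

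### C. Main Results

**Theorem 1 (Exact tradeoff).**

*(a) Suppose that the links are homogeneous. For all $D\in(0,1)$ and $\epsilon>0$, there are constants $b,\ell,C$, independent of $K$ and $d$, with the following property. For every $K$ and every multiple $d$ of $b$, some protocol with these parameters has airtime at most $R_{p,M}(D)+\epsilon$ and distortion at most $D+\epsilon$.*

*(b) Suppose that the links are $(p,m)$-dominated. Every protocol with airtime $R$, backbone rate $C$, and block length $b$ has distortion*
$$D\ge D_{p,m}(R)-\delta_K,\qquad \delta_K=c_0\,m^2\ln K\,\Big(\frac{(1+Cb)^2}{K}\Big)^{1/3},$$
*where $c_0$ is an absolute constant.*

We call a sequence of protocols *scalable* if $K\to\infty$ with $M$ fixed and $(1+Cb)^2\ln^3K=o(K)$. By Theorem 1, $R_{p,M}(D)$ is the infimum of the limiting airtimes of scalable sequences with limiting distortion at most $D$ on homogeneous links. No condition is placed on $d$ or $\ell$.

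**Theorem 2 (Unequal links).** *Suppose that every row of $(p_{k,r})$ has maximum $p$ and sum $\lambda$. For $D\in(0,1)$, put*
$$\Phi(D)=\ln\frac1D+\frac1p\ln\Big(1+\frac{p(1-D)}{\lambda D}\Big).$$
*The infimum of the limiting airtimes of scalable sequences with limiting distortion at most $D$ lies between $\Phi(D)/4$ and $\Phi(D)$.*

For $D\ge p/\lambda$, the second term is of order $(1-D)/(\lambda D)$, so every link helps in proportion to its reliability. For $D\ll p/\lambda$, each further digit of accuracy costs airtime of order $1/p$.

Theorem 1(b) gives no information when the block length exceeds $\sqrt K$. The next result has no such restriction, at the cost of a polynomial factor.

**Theorem 3 (Any block length and dimension).** *Suppose that $p_{k,r}\le p$ for all $k,r$, and that $C\ge1$. Put $\Lambda=\frac{MC(1+R)}{p(1-p)}$. If $K\ge\Lambda(1+\ell R)$, then every protocol has distortion*
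$$D\ge\frac{e^{-2pR}}{e^{10}\Lambda}.$$

**Remark 4.** With ACKs, the distortion is $e^{-2qR}$, where $q$ may be close to one even when $p$ is small. The announcements behind (2) use $KMR\ln2/\ell$ nats per coordinate. Hence a threshold on $K$ that grows linearly in $C\ell$ cannot be avoided in a bound with exponent $2p$.

These limits apply directly to training.

**Corollary.** *Suppose that the links are homogeneous. Let $f_k(x)=\frac12\|x-\zeta X_k/\sqrt d\|^2$ and $f=\frac1K\sum_kf_k$. Consider any protocol with $T$ rounds, in each of which every device sends $w$ bits per coordinate. Its output $\hat x$ satisfies*
$$\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{\zeta^2}{K}\Big(\frac1{1+M(4^{pwT}-1)}-\delta_K\Big),$$
*with $\delta_K$ as in Theorem 1 for $m=M$. For $T\le1/(pw)$, the first term in parentheses is at least $1/(1+3MpwT)$.*

**Comparison with Soft-DSGD.** Here $\zeta^2$ bounds the expected heterogeneity of the local gradients. The convergence bound of [1] contains a term proportional to $\zeta^2$ that is caused by packet loss. The corollary shows that, on large hub networks, no scalable protocol removes such a term during the first $1/(pw)$ rounds, even with exact gradients and condition number one. Sending uncoded updates and averaging what arrives gives $D=(1-p)/(MpT)$, ignoring round-off. For $1/(Mp)\le T\le1/(pw)$, this is within a factor $O(w)$ of optimal.

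## V. Numerical Illustration

Table I evaluates the limiting formulas for $M=16$ and $p=0.25$. It is not a simulation.

**Table I.** Airtime in bits per coordinate.

| $D$ | One reliable link | Optimum (1) | Free ACKs (2) |
|---|---|---|---|
| $10^{-1}$ | 6.64 | 2.63 | 1.68 |
| $10^{-2}$ | 13.29 | 7.59 | 3.36 |
| $10^{-3}$ | 19.93 | 13.96 | 5.03 |
| $10^{-6}$ | 39.86 | 33.86 | 10.07 |

At low accuracy, partial receptions recover most of the benefit of ACKs. As $D\to0$, their saving over one link approaches the constant $\frac{1-p}{2p}\log_2M$, which is six bits here.

## VI. Conclusion and Future Work

We have determined the airtime that scalable protocols need to aggregate Gaussian updates in homogeneous hub networks. Weak links are valuable for coarse estimates, but at high accuracy they save only a bounded amount of airtime.

Three questions remain open. The first is whether (1) stays exact for block lengths beyond $\sqrt K$, where we have proved only Theorem 3. The second is the exact tradeoff for unequal links. The third is the tradeoff for general mesh networks, in which devices also hear one another.

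## Appendix

### A. Proof of Lemma 1

We use two facts about independent uniform binning of the sequences $U_t^b$ at a common rate $r$ [17, Theorem 1 and Lemma 1].

1. If $|\mathcal S|r<H(U_{\mathcal S}\mid W)$ for every nonempty $\mathcal S$, then the bin indices are asymptotically jointly uniform and independent of $W^b$, in expected total variation.
2. If $|\mathcal S|r>H(U_{\mathcal S}\mid U_{\mathcal J\setminus\mathcal S})$ for every nonempty $\mathcal S\subseteq\mathcal J$, then the indices in $\mathcal J$ determine their sequences with vanishing error probability.

By symmetry and submodularity, for $|\mathcal J|=J$,
$$\frac{H(U_{\mathcal S}\mid W)}{|\mathcal S|}\ge\frac{H(U_1,\dots,U_N\mid W)}N,\qquad \frac{H(U_{\mathcal S}\mid U_{\mathcal J\setminus\mathcal S})}{|\mathcal S|}\le\frac{H(U_{\mathcal J})}J.$$
Hence (4) lets us choose $\rho'\ge0$ such that the conclusion of fact 1 holds at rate $\rho'$ and that of fact 2 holds at rate $\rho+\rho'$. The former is trivial when $\rho'=0$.

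Give each sequence two independent bin indices, of rates $\rho$ and $\rho'$. The binning and uniformly drawn values of the second indices are public randomness. The encoder samples the descriptions from their conditional law given $W^b$ and these values, and sends the first indices. By fact 1, the resulting joint law is within $o(1)$ of the law obtained by binning i.i.d. descriptions. Fact 2 then gives decodability. ∎

### B. Proof of Lemma 2

Let $\hat X=\mathbb E[X\mid c(X)]$, $G_i=\mathbb E[X\mid Y_i]$, and $\bar G=\mathbb E[G_1\mid X]$. The vector $\bar G$ is a function of $c(X)$. Define $q_0,q_1,q_2$ by
$$\|\hat X\|_2^2=bq_0,\qquad\|G_1\|_2^2=bq_1,\qquad\|\bar G\|_2^2=bq_2.$$
Then $q_1\le q_0<1$. If $q_1=0$, the choice $\theta=1$ gives $h=X$, which proves the claim. Assume that $q_1>0$.

**The value of the test function.** Since $\mathbb E\langle\hat X,\bar G\rangle=bq_1$, the Cauchy–Schwarz inequality gives $q_2\ge q_1^2/q_0$. We have
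$$h=(X-\hat X)+\theta(\hat X-\bar G)-\theta\sum_i(G_i-\bar G),$$
and these $m+2$ terms are mutually orthogonal. Therefore
$$\mathbb E\langle X,h\rangle/b=1-q_0+\theta(q_0-q_1)$$
and
$$\|h\|_2^2/b=1-q_0+\theta^2\big[q_0-q_1+(m-1)(q_1-q_2)\big]\le1-q_0+\theta^2(q_0-q_1)\Big[1+(m-1)\frac{q_1}{q_0}\Big].$$
Take $\theta=q_0/(q_0+(m-1)q_1)$. Then
$$\frac{2\mathbb E\langle X,h\rangle-\|h\|_2^2}{b}\ge\Delta:=1-\frac{mq_0q_1}{q_0+(m-1)q_1}.$$
With $v_i=1/q_i-1>0$ and $\Gamma=(1-\Delta)/\Delta$, this definition reads
$$m/\Gamma=v_1+(m-1)v_0.\tag{8}$$
It remains to prove that $R\ge R_{p,m}(\Delta)$.

**The rate.** Fix $z\in(0,1)$ and put $s=z/(1-z)$. Let $V=X+\sqrt sZ$, with $Z$ an independent standard Gaussian vector. Write $c=c(X)$. For a fixed set $e$ of slots, the chain rule gives
$$H(c|_e\mid V)\ge\sum_{t\in e}H(c_t\mid c_{<t},V).$$
Averaging over $e$, and using $H(c|_{E_1}\mid E_1)\le pRb$, we obtain
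$$I(V;Y_1)\le pRb-pH(c\mid V).\tag{9}$$

The estimator $G_1$ predicts $V$ with error $1-q_1+s$ per coordinate. The Gaussian maximum-entropy bound gives
$$I(V;Y_1)\ge\frac b2\ln\frac{1+s}{1-q_1+s}=\frac b2\ln\frac{1+v_1}{v_1+z}.$$
Given $V$, the vector $X$ is Gaussian with covariance $zI_b$. The estimator $\hat X+\frac{1-q_0}{1-q_0+s}(V-\hat X)$ of $X$ has error $\frac{(1-q_0)s}{1-q_0+s}$ per coordinate. Hence
$$H(c\mid V)=I(X;c\mid V)\ge\frac b2\ln\Big(1+\frac z{v_0}\Big).$$
Substitution in (9) yields
$$2pR\ge\ln\frac{1+v_1}{v_1+z}+p\ln\Big(1+\frac z{v_0}\Big).\tag{10}$$
By continuity, this also holds at $z=0$.

Choose $z=v_0(m-1)\Gamma/(m+\Gamma)$. By (8), $v_1+z=(1-z)m/\Gamma$, so $z<1$. It follows that
$$\frac{1+v_1}{v_1+z}=1+\frac\Gamma m,\qquad1+\frac z{v_0}=\frac{1+\Gamma}{1+\Gamma/m}.$$
Thus (10) is the inequality $R\ge R_{p,m}(\Delta)$. ∎

### C. Proof of Lemma 3

Let $\gamma$ be the law of $X_k$ and $\mu$ the law of one set $E_{k,i}$. Write $y_\pi(x,e)=(e,c_{k,\pi}(x)|_e)$. Let $g_\pi,\bar g_\pi$ be the functions associated with $u_\pi$ and $c_{k,\pi}$.

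**Step 1: Factorization.** Suppose that all devices send the packets prescribed by a board $\pi$. By induction over the run, $\Pi=\pi$ if and only if each hub, given its receptions of those packets, would write the bits that $\pi$ attributes to it. Thus $\mathbf 1\{\Pi=\pi\}$ is a product with one factor per hub.

Given $(W_k,X_k,E_k)$, the remaining receptions are independent across the $m$ groups of device $k$. Averaging over them gives
$$\Pr(\Pi=\pi\mid W_k=w,\ X_k=x,\ E_k=(e_i)_i)=\prod_{i=1}^ma_i\big(w,\pi,y_\pi(x,e_i)\big)\tag{11}$$
for some functions $a_i\ge0$. The $i$th factor depends on $x$ only through $y_\pi(x,e_i)$, because the group hears device $k$ in this block only in slots of $e_i$.

Let $\bar a_i(w,\pi,x)$ be the $\mu$-average of the $i$th factor. Then $P(\pi\mid w,x)=\prod_i\bar a_i$. Where this product is positive, define
$$t_i(e)=\frac{a_i(w,\pi,y_\pi(x,e))}{\bar a_i(w,\pi,x)}-1.$$
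Given $(w,x,\pi)$, the sets $E_{k,i}$ are independent with densities $1+t_i$ relative to $\mu$. With $\psi(t)=(1+t)\ln(1+t)-t$, we therefore have
$$\mathbb E\sum_i\sum_e\mu(e)\psi(t_i(e))=I(E_k;\Pi\mid X_k,W_k)\le\varepsilon_k.\tag{12}$$

**Step 2: Two measures.** Each $t_i$ has $\mu$-mean zero. So (7) gives
$$\mathbb E[h_\pi\mid w,x,\pi]=\sum_e\mu(e)\Big(1+\sum_it_i(e)\Big)\big(u_\pi(x)-g_\pi(y_\pi(x,e))\big).$$
Hence $\mathbb E\langle\Psi,h_\Pi\rangle=\int\phi\,d\sigma$, where
$$\phi=\big\langle\Psi(\pi,w),\,u_\pi(x)-g_\pi(y_\pi(x,e))\big\rangle,$$
$$d\sigma=P(dw)\,\gamma(dx)\,\mu(e)\,P(\pi\mid w,x)\Big(1+\sum_it_i(e)\Big).$$
The signed measure $\sigma$ has total mass one, and $|\phi|\le2AL$.

Now define
$$d\tau=P(dw)\,\gamma(dx)\,\mu(e)\prod_ia_i\big(w,\pi,y_\pi(x,e)\big).$$
Taking $e_1=\dots=e_m=e$ in (11) and summing over $\pi$ shows that $\tau$ is a probability measure. For fixed $(w,\pi)$, the product is a function of $y_\pi(x,e)$ alone. The definition of $g_\pi$ as a conditional expectation then gives $\int\phi\,d\tau=0$. Since $\sigma$ and $\tau$ have equal mass,
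$$\big|\mathbb E\langle\Psi,h_\Pi\rangle\big|\le4AL\int d(\sigma-\tau)_+.\tag{13}$$

**Step 3: A second-order bound.** Where $P(\pi\mid w,x)=0$, we have $\sigma=0\le\tau$. Elsewhere, $\sigma-\tau$ has density $1+\sum_it_i-\prod_i(1+t_i)$ relative to $P(dw)\gamma(dx)\mu(e)P(\pi\mid w,x)$. We claim that, for all $t_i\ge-1$,
$$1+\sum_it_i-\prod_i(1+t_i)\le3m\sum_i\psi(t_i).\tag{14}$$

Let $s_+$ and $s_-$ be the sums of the positive and negative parts of the $t_i$. The product is at least $(1+s_+)\max\{0,1-s_-\}$. So the left side of (14) is at most $s_+\min\{s_-,1\}$.

Write $s_+=s'+s''$, where $s''$ collects the terms with $t_i>1$. Then
$$s_+\min\{s_-,1\}\le(s'+s_-)^2+s''\le m\sum_i\min\{t_i^2,|t_i|\}.$$
Finally, $\psi(t)\ge t^2/2$ on $[-1,0]$, and $\psi(t)\ge t^2/(2+2t/3)$ for $t\ge0$. Hence $\psi(t)\ge\frac13\min\{t^2,|t|\}$, which proves (14). Combining (12)–(14) proves the lemma. ∎

### D. Proof of Theorem 1

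**Part (a).** We first compute with the Gaussian variables (3).

*Airtime.* Given $X$, the covariance of $(U_1,\dots,U_N)$ has the eigenvalue $N\alpha$ once and $N\beta$ with multiplicity $N-1$. The covariance of $(U_1,\dots,U_J)$ is $N\beta I+(1+\alpha-\beta)\mathbf 1\mathbf 1^T$. With differential entropies, $N$ times the right side of (4) therefore equals
$$\frac N{2J}\ln\Big(1+\frac JN\cdot\frac{1+\alpha-\beta}\beta\Big)+\frac12\ln\frac\beta\alpha.\tag{15}$$
Take $J=\lceil pN-N^{2/3}\rceil$. As $N\to\infty$, (15) tends to the first expression in (5). The second equation in (5), together with (6), gives $p(1+\alpha)=\beta(p+\Gamma/M)$. So the limit is
$$\frac1{2p}\ln\Big(1+\frac\Gamma M\Big)+\frac12\ln\frac{1+\Gamma}{1+\Gamma/M}=R_{p,M}(D).$$

*Distortion.* Let $\nu_t$ be the number of hubs that receive packet $t$, and let $\bar\nu$ be the mean of the $\nu_t$. Then
$$F:=\frac1{N\lambda}\sum_t\nu_tU_t=\frac{\bar\nu}\lambda(X+\sqrt\alpha Z_0)+\frac{\sqrt\beta}{\lambda\sqrt N}\sum_t(\nu_t-\bar\nu)Z_t.$$
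Therefore
$$\mathbb E[XF]=1,\qquad\mathbb EF^2\to1+\alpha+\beta\operatorname{Var}(\nu_1)/\lambda^2.\tag{16}$$
For homogeneous links, the limit is $1+1/\Gamma$. Thus $\mathbb E(X-(1-D)F)^2\to D$.

A hub receives fewer than $J$ packets with probability $o(1)$. Given any reception pattern, its contribution to $F$ has second moment at most $(1+\alpha+\beta)/\lambda^2$. Omitting the contributions of such hubs therefore does not change the limit.

*Finite alphabets.* Fix a large $N$. Quantize $X$ and the $U_t$ with a common finite quantizer, along a refining sequence that generates the Borel sets and converges in $L^2$. The right side of (4) equals
$$\tfrac1N\mathrm{KL}\big(P_{W,U_1,\dots,U_N}\,\|\,P_W\otimes P_{U_1}^{\otimes N}\big)-\tfrac1J\mathrm{KL}\big(P_{U_1,\dots,U_J}\,\|\,P_{U_1}^{\otimes J}\big).$$
Both relative entropies converge to their finite Gaussian values. Fix a fine quantizer, and apply Lemma 1 with $W$ the quantized source and $b$ large. All decoded values are bounded, so the $o(1)$ errors in Lemma 1 change the distortion by $o(1)$.

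*Summation.* Use independent code randomness for each device and block. Each device multiplies its data by an independent public random sign, and the hubs undo that sign. The errors of different devices are then independent and centered, so their mean squares add.

Each coordinate of a hub's total is a sum of $K$ independent, bounded, centered terms. After division by $\sqrt K$, it is sub-Gaussian uniformly in $K$. A fixed finite quantizer therefore represents it with arbitrarily small mean-square error. This gives a backbone rate independent of $K$ and $d$.

**Part (b).** All implied constants below are absolute. Put $D^*=D_{p,m}(R)$ and $\eta=(1+Cb)/\sqrt K$. If $\eta>1$, the claim is trivial for large $c_0$, so assume that $\eta\le1$.

Fix a block, and let $X_k$, $S$, and $\hat S$ refer to its coordinates. Put
$$\varepsilon_k'=I(X_k,E_k;\Pi),\qquad B=\sum_k(\varepsilon_k+\varepsilon_k').$$
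By the chain rule, $\sum_k\varepsilon_k$ is the information in $\Pi$ about the receptions of this block, given all data. Receptions in different blocks are independent, so these sums total at most $H(\Pi)\le Cd$. The pairs $(X_k,E_k)$ are independent across devices and blocks, so the $\varepsilon_k'$ also total at most $Cd$. Hence the average of $B$ over blocks is at most $2Cb$.

Set
$$a=\sqrt b+\sqrt{2\ln K},\qquad A=2a,\qquad G=2mA,\qquad L=G\sqrt K\,\eta^{-1/3}.$$
Gaussian concentration gives, for $t\ge0$,
$$\mathbb E\big(\|X_k\|-\sqrt b-t\big)_+^2\le2e^{-t^2/2}.\tag{17}$$

*Step 1: Bounded test functions.* For each code $c_{k,\pi}$, take $u$ and $h$ from Lemma 2. In the isolated model of that lemma, replace $u$ by
$$\tilde u=[X]_a-(1-\theta)[\hat X]_a,$$
and let $\tilde h$ be its test function. Then $\|\tilde u\|\le A$ and $\|\tilde h\|\le G$. Jensen's inequality and (17) give $\|u-\tilde u\|_2\le\sqrt{8/K}$.

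The map $u\mapsto h$ is linear, and
$$\|h\|_2^2=\|u-\bar g\|_2^2+m\|g-\bar g\|_2^2\le m\|u-g\|_2^2\le m\|u\|_2^2.$$
Thus $\|h-\tilde h\|_2\le\sqrt{8m/K}$. The quantity in Lemma 2 equals $b-\|X-h\|_2^2$ and is nonnegative, so $\|X-h\|_2\le\sqrt b$. It follows that
$$\varphi_{k,\pi}:=2\langle[X]_a,\tilde h\rangle-\|\tilde h\|^2$$
has mean at least $bD^*-O(G^2/\sqrt K)$ in the isolated model. Also, $|\varphi_{k,\pi}|\le2G^2$.

In the real network, let $h_k$ and $\varphi_k$ be the values of $\tilde h$ and $\varphi_{k,\pi}$ at $\pi=\Pi$ and $(X_k,E_k)$. Pinsker's inequality compares the joint law of $\Pi$ and $(X_k,E_k)$ with the product of their laws. It gives
$$\mathbb E\varphi_k\ge bD^*-O(G^2)\big(K^{-1/2}+\sqrt{\varepsilon_k'}\big).\tag{18}$$

*Step 2: A stopped sum.* Define
$$H_0=0,\qquad\chi_k=\mathbf 1\{\|H_{k-1}\|\le L\},\qquad H_k=H_{k-1}+\chi_kh_k.$$
Both $H_{k-1}$ and $\chi_k$ are functions of $(\Pi,W_k)$. We have
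$$\|H_K\|^2=\sum_k\chi_k\big(\|h_k\|^2+2\langle H_{k-1},h_k\rangle\big).\tag{19}$$
Lemma 3, applied with $\Psi=\chi_kH_{k-1}$, yields $\mathbb E\|H_K\|^2\le KG^2+12GLB$. If $\chi_k=0$, the sum has stopped and $\|H_K\|>L$. Hence
$$\Pr(\chi_k=0)\le\eta^{2/3}+12B\eta^{1/3}/\sqrt K.\tag{20}$$

*Step 3: Testing the error.* Projection is a contraction, so
$$\|S-\hat S\|^2\ge\|[S]_L-[\hat S]_L\|^2\ge2\langle[S]_L-[\hat S]_L,H_K\rangle-\|H_K\|^2.$$
Define
$$\Psi_k=\chi_k\big([S-X_k]_L-[\hat S]_L-H_{k-1}\big),\qquad \xi_k=[S]_L-[S-X_k]_L-[X_k]_a.$$
Using (19), the last inequality becomes
$$\|S-\hat S\|^2\ge\sum_k\Big(\chi_k\varphi_k+2\langle\Psi_k,h_k\rangle+2\chi_k\langle\xi_k,h_k\rangle\Big).$$

We bound the expectations of the three terms. The first is controlled by (18) and (20). For the second, $\Psi_k$ is a function of $(\Pi,W_k)$ with norm at most $3L$, so Lemma 3 bounds the total by $O(GLB)$ in absolute value. For the third, $L\ge A\sqrt K$ and (17) give $\|\xi_k\|_2=O(K^{-1/2})$. Altogether,
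$$\frac{\mathbb E\|S-\hat S\|^2}K\ge bD^*-O(G^2)\Big(\frac1{\sqrt K}+\sqrt{\frac BK}+\eta^{2/3}+\frac{B\eta^{-1/3}}{\sqrt K}\Big).$$

Now average over blocks. The mean of $B$ is at most $2\eta\sqrt K$, and $K^{-1/2}\le\eta$. So the expression in parentheses has mean $O(\eta^{2/3})$. Since $G^2=O(m^2b\ln K)$, dividing by $b$ completes the proof. ∎

### E. Proof of Theorem 2

Put $\kappa=\lambda/p\ge1$.

**Lower bound.** For each device, start with singleton groups. Merge two groups whenever their reliabilities sum to at most $p$. At the end, either one group remains or every pair of groups has total above $p$. In both cases there are at most $2\kappa$ groups. By the union bound, the links are $(p,m)$-dominated with $m=\lfloor2\kappa\rfloor$. Theorem 1(b) shows that the limiting airtime is at least
$$R_{p,m}(D)\ge\frac12\ln(1+\Gamma)+\frac{1-p}{4p}\ln\Big(1+\frac\Gamma\kappa\Big)\ge\frac{\Phi(D)}4.$$

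**Upper bound for $\Gamma\le\kappa$.** Use Algorithm 1 with $J=1$, $\beta=(1+\Gamma)\alpha$, and $\alpha+\beta/\lambda=1/\Gamma$. Since $\operatorname{Var}(\nu_1)\le\lambda$, (16) gives limiting distortion at most $D$. The airtime (15) tends to
$$\frac{1+\alpha-\beta}{2\beta}+\frac12\ln\frac\beta\alpha=\frac\Gamma{2\lambda}+\frac12\ln(1+\Gamma).\tag{21}$$
This is at most $\Phi(D)$, because $x/2\le\ln(1+x)$ on $[0,1]$.

**Upper bound for $\Gamma>\kappa$.** Write $X=U_0+X'$, with independent centered Gaussian terms and $\operatorname{Var}X'=(1+\kappa)/(1+\Gamma)$. Lemma 1 with $N=J=1$ describes $U_0$ at rate $I(X;U_0)=\frac12\ln\frac{1+\Gamma}{1+\kappa}$. Split this description into many packets, and deliver it to the device's best hub with a Reed–Solomon code of rate tending to $p$ from below and failure probability tending to zero. Only that hub adds $U_0$.

Next, apply the preceding scheme, with target ratio $\kappa$, to $X'$ rescaled to unit variance. Here the source in Lemma 1 is $W=(X,U_0)$. The limiting distortion is at most $\operatorname{Var}X'/(1+\kappa)=D$. By (21), the total airtime tends to
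$$\frac1{2p}\ln\frac{1+\Gamma}{1+\kappa}+\frac1{2p}+\frac12\ln(1+\kappa)\le\frac1{2p}\ln\frac{e\Gamma}\kappa+\frac12\ln(1+\Gamma)\le\Phi(D),$$
where we used $ex\le(1+x)^2$.

In both cases, quantization and summation are handled as in Theorem 1(a), so $b$ and $C$ do not depend on $K$. ∎

### F. Proof of Theorem 3

We change the law of the receptions of a set of devices so that all hubs hear nearly the same packets from them. The change is a sequential coupling in the style of Marton [18], and it is an entropic form of reverse hypercontractivity [19]. We use two known inequalities.

- The Donsker–Varadhan inequality states that $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^F$.
- If independent random vectors in $\mathbb R^d$ have densities bounded by $m_1,\dots,m_s$, then their sum has density bounded by $\big(e^{-1}\sum_km_k^{-2/d}\big)^{-d/2}$ [20].

Hubs can discard packets at random, so we may assume that all reliabilities equal $p$. We then fix all protocol randomness.

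**Step 1: Choosing the devices.** Let $s=\lceil K/\Lambda\rceil$. Then $\ell R\le s\le2K/\Lambda$. Since $\Lambda\ge4$, there are at least $\Lambda/4$ disjoint sets of $s$ devices. Their receptions are independent, so one such set $\mathcal A$ satisfies
$$I(E_1,\dots,E_M;\Pi\mid\mathbf X)\le4Cd/\Lambda.\tag{22}$$
Here $\mathbf X$ denotes all data, and $E_r\in\{0,1\}^{sn}$ lists the receptions of hub $r$ from $\mathcal A$. Let $\mu$ be the law of $E_r$.

As in (11), $\Pr(\Pi=\pi\mid\mathbf x,e_1,\dots,e_M)=\prod_ra_r(\pi,\mathbf x,e_r)$. Given $(\mathbf x,\pi)$, the $E_r$ are therefore independent with laws $\nu_r=\mu a_r/\bar a_r$, where $\bar a_r$ is the $\mu$-average of $a_r$. The left side of (22) equals $\sum_r\mathbb E\,\mathrm{KL}(\nu_r\|\mu)$.

**Step 2: A reference network.** Put $\eta=1/(M(1+R))$ and draw $E'\sim\mu$. Independently for each hub and entry, copy the entry of $E'$ with probability $1-\eta$, and otherwise draw a fresh Bernoulli$(p)$ value. Call this kernel $\mathsf T$. Let $P^\circ$ be the law of $(\mathbf X,\Pi,E',E_1,\dots,E_M)$ when the protocol runs with these receptions from $\mathcal A$.

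Let $N$ be the number of packets from $\mathcal A$ that reach some hub. Under $P^\circ$, it is binomial with $sn$ trials and success probability $p'\le p+M\eta$. In particular, $p'R\le pR+1$.

**Step 3: Coupling.** We construct a law $Q$ under which $(\mathbf X,\Pi)$ has its true distribution and
$$\mathrm{KL}(Q\|P^\circ)\le2d.\tag{23}$$
Draw $(\mathbf X,\Pi)$ from the true law, and draw $E'\sim\mu$ independently. Generate each $E_r$ entry by entry, with independent randomness for each hub. Let $q$ be the probability under $\nu_r$ that the next entry is one, given the earlier entries.

- If $q\ge p$, output one with probability $t=(q-p)/(1-p)$.
- If $q<p$, output zero with probability $t=(p-q)/p$.
- With the remaining probability, apply $\mathsf T$ to the corresponding entry of $E'$.

That entry of $E'$ is Bernoulli$(p)$ and independent of the past. Hence the output is one with probability $q$, and $E_r\sim\nu_r$. Call the resulting kernel $\mathsf T_r$.

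Let $\mathsf t_0,\mathsf t_1$ be the probabilities that $\mathsf T$ assigns to zero and one at this entry. If $q\ge p$, the chi-square divergence of the modified step from $\mathsf T$ is $t^2\mathsf t_0/\mathsf t_1$. Since $\mathsf t_1\ge\eta p$ and $\mathbb E\,\mathsf t_0=1-p$, its mean is at most
$$\frac{(q-p)^2}{\eta p(1-p)}\le\frac{\Lambda}{2C}\,\mathrm{KL}\big(\mathrm{Ber}(q)\|\mathrm{Ber}(p)\big),$$
by Pinsker's inequality. The case $q<p$ is symmetric. Relative entropy is at most chi-square divergence, so the chain rule gives
$$\mathbb E\,\mathrm{KL}(\mathsf T_r\|\mathsf T)\le\frac\Lambda{2C}\,\mathbb E\,\mathrm{KL}(\nu_r\|\mu).$$
Finally,
$$\ln\frac{dQ}{dP^\circ}=\sum_r\ln\frac{\mathsf T_r(E_r\mid E')}{\mathsf T(E_r\mid E')}-\sum_r\ln\frac{\nu_r(E_r)}{\mu(E_r)}.$$
The second sum has nonnegative mean under $Q$. With (22), this proves (23).

Hoeffding's lemma and the Donsker–Varadhan inequality now give $\mathbb E_QN\le snp'+\sqrt{snd}$. Therefore
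$$\frac{\ell\,\mathbb E_QN}{sd}\le p'R+\sqrt{\ell R/s}\le pR+2.\tag{24}$$

**Step 4: Error in the reference network.** Under $P^\circ$, condition on all reception patterns and on the data outside $\mathcal A$. The contents of the $N$ delivered packets from $\mathcal A$ then determine the board. They partition the data of $\mathcal A$ into at most $e^{\ell N}$ cells, and $\hat S$ is constant on each cell. Each cell is a product set: once the board is fixed, each device is constrained only by the contents of its own delivered packets.

Consider a cell whose factors have Gaussian measures $\gamma_k>0$, and put $\gamma=\prod_k\gamma_k$. On this cell, the $X_k$ are independent with densities at most $(2\pi)^{-d/2}/\gamma_k$. By [20] and the arithmetic–geometric mean inequality, their sum has density at most $(e/(2\pi s))^{d/2}\gamma^{-1/s}$. Hence, for every $v>0$,
$$\mathbb E\big[e^{-\|S-\hat S\|^2/(2v)}\mid\text{cell}\big]\le(ev/s)^{d/2}\,\gamma^{-1/s}.$$
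By concavity, the sum of $\gamma^{1-1/s}$ over these cells is at most $e^{\ell N/s}$. Removing the conditioning, we obtain
$$\mathbb E_{P^\circ}\exp\Big(-\frac{\|S-\hat S\|^2}{2v}-\frac{\ell N}s\Big)\le(ev/s)^{d/2}.$$

**Step 5: Conclusion.** Take $v>KD$. Since $(\mathbf X,\Pi)$ has its true law under $Q$, we have $\mathbb E_Q\|S-\hat S\|^2\le vd$. The Donsker–Varadhan inequality, with (23) and (24), gives
$$-\tfrac12-(pR+2)\le2+\tfrac12\ln(ev/s).$$
Thus $v\ge s\,e^{-10-2pR}$. Letting $v\downarrow KD$ and using $s\ge K/\Lambda$ completes the proof. ∎

### G. Proof of the Corollary

Put $\hat S=K\sqrt d\,\hat x/\zeta$. Then $\mathbb E\|\nabla f(\hat x)\|^2=\zeta^2D/K$, and the airtime is $R=wT\ln2$. By (1), $R_{p,M}(D)\ge\frac1{2p}\ln(1+\Gamma/M)$. Hence
$$D_{p,M}(R)\ge\frac1{1+M(e^{2pR}-1)}.$$
Theorem 1(b) gives the first claim. The second follows from $4^x-1\le3x$ on $[0,1]$. ∎
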